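\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\top}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Nb}{\mathcal{N}}

\title{\bf Selfish $Q$-Learning Is Nearly Optimal for Identical Decoupled Systems When Every Edge Has a High-Degree Endpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that learn from their own rewards are playing a game, and in general their learning need neither converge nor serve the network. We study this issue for identical, noise-free, dynamically decoupled linear agents whose costs penalize disagreement over an unweighted graph. The agent model is controllable, with positive definite weights and an input matrix of full column rank. Agents may measure states beyond their neighbors. Suppose that every edge has an endpoint of degree at least $d$, where $d$ exceeds a threshold that depends only on the agent model. We prove that, with sufficiently exciting data and sufficiently slow target updates, independent $Q$-learning converges geometrically to a stabilizing feedback Nash equilibrium. From every initial state, its network cost is at most $1+O(d^{-2})$ times that of the centralized Linear Quadratic Regulator, for any number of agents. Integrator agents show that this order is sharp and that the degree condition is necessary for the loss to vanish. For a third-order agent model on large complete graphs, the same equilibrium is unstable under policy iteration with any step size.
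\end{abstract}

%=================================
\section{INTRODUCTION}

Formations of vehicles and similar networks consist of copies of one system that interact only through what they are asked to do. When the model is known, the Laplacian of the interaction graph reduces analysis and design to problems of the size of one agent \cite{fax,borrelli}. When it is not, an attractive alternative is to let every agent learn a controller from the reward it receives. The question is then whether such agents arrive at a good controller for the network.

Alemzadeh and Mesbahi \cite{source} formulated this problem for the Linear Quadratic Regulator (LQR). In their scheme each agent runs the policy iteration of \cite{bradtke} and feeds back its own state. The limit they obtain is the LQR gain of an isolated agent, which does not depend on the graph. They leave feedback coupling, and the trade-off between local and global optimality, for future work.

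Feedback coupling changes the nature of the problem. Once agents react to one another, each can lower its own cost by steering its neighbors, and the rest points of learning are feedback Nash equilibria \cite{basar}. Dynamic programming for such games may meet a singular stage, and in simulations it may cycle or fail to settle \cite{salizzoni}. Policy gradient can avoid the equilibria \cite{mazumdar}. Convergence is known for finite horizons with enough noise \cite{hambly}. Learning has also been analyzed for policies that use only an agent's own state \cite{plank}, and for players who are unaware of their opponents \cite{chu}.

The closest results concern differential games on large graphs. Lacker and Soret \cite{lacker} solve a scalar game on vertex-transitive graphs. Hu, Long and Zhou \cite{hu} prove convergence of fictitious play on general graphs under a smallness condition that involves the horizon. Cirant and Redaelli \cite{cirant} obtain long-time results under structural assumptions on the interactions. Cirant, Jackson and Redaelli \cite{cjr} show that closed-loop and open-loop equilibria are close in monotone games with nonlinear costs, by treating the former as a perturbation of the latter. We borrow this viewpoint. Their estimates concern integrators over a fixed horizon and require a bounded interaction matrix. On $d$-regular graphs with $N$ nodes they use edge weights $1/d$ and need $d\gg\sqrt N$.

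In the model of \cite{source}, however, the edges have unit weight. The total interaction grows with the degree, the horizon is infinite, and the agents may be unstable and underactuated. Our contribution is to show that this model is governed by one graph parameter,
\begin{equation}\label{eq:d}
d(\Gr)=\min_{\{i,j\}\in\mathcal E}\max\{d_i,d_j\},
\end{equation}
where $d_i$ is the degree of node $i$. It is at least the minimum degree, and it is also large for a large star. We assume positive definite weights, noise-free and exciting data, and measurement of states beyond an agent's neighbors.
\begin{itemize}
\item If $d(\Gr)$ exceeds a threshold set by the agent model, then selfish $Q$-learning with slowly updated targets converges to a stabilizing equilibrium. Its cost is within a factor $1+O(d(\Gr)^{-2})$ of the centralized optimum (Theorem~\ref{thm:main}).
\item For integrators this order is attained, and no equilibrium is asymptotically optimal on graphs with bounded $d(\Gr)$ (Theorem~\ref{thm:lower}).
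\item Policy iteration cannot replace this algorithm in general. For a third-order model on large complete graphs it is unstable at the same equilibrium (Theorem~\ref{thm:pi}).
\end{itemize}
Unit weights can be handled because of a cancellation. Strong disagreement penalties drive the agents to cheap control, and the optimality condition of cheap control removes the leading part of the incentive to steer others.

Notation and a perturbation lemma are given in \S\ref{sec:math}, and the problem is stated in \S\ref{sec:setup}. The algorithm, its analysis and its computational cost are in \S\ref{sec:dql}. The examples of \S\ref{sec:ex} prove the two negative results, and \S\ref{sec:con} concludes.

%=================================
\section{Mathematical Preliminaries}\label{sec:math}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The graph $\Gr=(\mathcal V,\mathcal E)$ is simple and undirected, with $N$ nodes and at least one edge. It has neighbor sets $\Nb_i$, maximum degree $d_{\max}$ and Laplacian $\Lap$. The unit vectors of $\mathbb R^N$ are $e_i$, and $O_i=I-e_ie_i^\T$. Put
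\[
\Omega=(I+\Lap)^{-1},\qquad S=\Omega^{1/2},\qquad \omega_i=1/(1+d_i).
\]
For $s>0$ the matrix $s(sI+\Lap)^{-1}$ is doubly stochastic \cite{chebotarev}. Also $0\prec\Omega\preceq I$ and $S\Lap S\preceq I$.

Kronecker products with identities are suppressed. A network-level matrix such as $\Lap$, $S$ or $e_i$ acts on stacked vectors as $(\cdot)\otimes I$. An agent-level matrix such as $A$ acts as $I\otimes(\cdot)$. \emph{Matrices of these two kinds commute.}

Let $\Omega=\sum_\ell\mu_\ell q_\ell q_\ell^\T$ be a spectral decomposition. For a matrix-valued function $f$ on $[0,1]$ we set $f(\Omega)=\sum_\ell q_\ell q_\ell^\T\otimes f(\mu_\ell)$. This matrix commutes with $S$, has norm at most $\sup\|f\|$, and has blocks $[f(\Omega)]_{ij}=[f(\Omega)]_{ji}$. The divided differences $f[\cdot,\cdot]$ and $f[\cdot,\cdot,\cdot]$ are bounded by $\|f\|_{C^2}$.

We need a uniform version of the standard fact that attracting fixed points survive perturbation.

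\begin{lemma}\label{lem:persist}
Let $\Psi_0$ be a map on a finite-dimensional normed space, with an orbit $\xi^0_k$ that converges to a fixed point $\xi^0_\infty$. Suppose that $\|\Psi_0'\|,\|\Psi_0''\|\le C$ on the balls of radius $r$ about $\xi_k^0$, $k\le\infty$. Suppose also that $\|\Psi_0'(\xi^0_\infty)^t\|\le C\rho^t$ for all $t$, with $\rho<1$. Then there are $\epsilon_0,r',C'>0$ and $\rho'<1$ with the following property.

If $\Psi-\Psi_0$ and its derivative have norm at most $\epsilon\le\epsilon_0$ on these balls, then the orbit $\xi_k$ of $\Psi$ from $\xi_0^0$ converges to the only fixed point $\xi_\infty$ of $\Psi$ within $r'$ of $\xi_\infty^0$, and
\[
\sup_{k\le\infty}\|\xi_k-\xi_k^0\|\le C'\epsilon,\qquad
\|\xi_k-\xi_\infty\|+\|\Psi'(\xi_\infty)^k\|\le C'\rho'^{\,k}.
\]
The new constants depend only on $r,C,\rho$ and on a sequence that tends to zero and dominates $\|\xi^0_k-\xi^0_\infty\|$.
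\end{lemma}

\begin{proof}
Fix $\rho<\bar\rho<\rho'<1$ and let $\|\xi\|_*=\sup_t\bar\rho^{-t}\|\Psi_0'(\xi_\infty^0)^t\xi\|$. This norm lies between $\|\xi\|$ and $C\|\xi\|$, and in it $\Psi_0'(\xi^0_\infty)$ has norm at most $\bar\rho$. Take a small $*$-ball about $\xi^0_\infty$ and then a small $\epsilon_0$. Both maps are then $\rho'$-contractions of this ball into itself.

Choose $k_0$ such that $\xi^0_{k_0}$ lies in the ball of half the radius. Up to time $k_0$ the orbits differ by at most $(1+C)^{k_0}\epsilon$, so $\xi_{k_0}$ lies in the ball if $\epsilon_0$ is small. Afterwards $\|\xi_{k+1}-\xi^0_{k+1}\|_*\le\rho'\|\xi_k-\xi_k^0\|_*+C\epsilon$. The contraction principle gives the remaining claims.
\end{proof}

%=================================
\section{Problem Setup}\label{sec:setup}

\subsection{Distributed LQR Problem}

Agent $i$ has state $x^{(i)}_t\in\mathbb R^n$, input $u^{(i)}_t\in\mathbb R^m$ and dynamics $x^{(i)}_{t+1}=Ax^{(i)}_t+Bu^{(i)}_t$. As in \cite{source}, its one-step cost is
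\[
r^{(i)}(x,u)=x^{(i)\T}Qx^{(i)}+u^{(i)\T}Ru^{(i)}+\sum_{j\in\Nb_i}(x^{(i)}-x^{(j)})^\T Q(x^{(i)}-x^{(j)}).
\]
It wants to minimize $J^{(i)}=\sum_{t\ge0}r^{(i)}(x_t,u_t)$. The network is judged by
\[
J=\sum_{t\ge0}\big(x_t^\T(I+\Lap)Q\,x_t+u_t^\T Ru_t\big).
\]
We call $(A,B,Q,R)$ the \emph{plant}.

\begin{assumption}\label{as}
The pair $(A,B)$ is controllable, $B$ has full column rank, $Q\succ0$ and $R\succ0$.
\end{assumption}

A gain $K\in\mathbb R^{Nm\times Nn}$ defines the feedback $u=Kx$, and agent $i$ owns the block row $K^{(i)}=e_i^\T K$. We call $K$ an \emph{equilibrium} if two conditions hold. First, $A+BK$ is Schur stable. Second, for every $i$ and $x_0$, no input sequence of agent $i$ gives a smaller $J^{(i)}$ than $K^{(i)}$ does when the other agents keep their feedback laws.

Let $K^*$ be the centralized LQR gain for $J$, and let $J^*(x_0)$ be its cost. We measure a gain by
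\[
\varrho(K)=\sup_{x_0\ne0}J(K,x_0)/J^*(x_0).
\]
From here on, unless stated otherwise, the constants $c,C>0$, $\rho\in(0,1)$ and those implied by $O(\cdot)$ \emph{depend only on the plant}. They may change from line to line.

\subsection{Centralized Value Iteration}

For $\omega\in[0,1]$, consider one agent with input weight $\omega R$. Starting from $\Theta_0=Q$, define
\[
\kappa_k=-(\omega R+B^\T\Theta_kB)^{-1}B^\T\Theta_kA,\quad
\phi_k=A+B\kappa_k,\quad
\Theta_{k+1}=Q+\omega\kappa_k^\T R\kappa_k+\phi_k^\T\Theta_k\phi_k .
\]
The inverse exists even in the cheap control case $\omega=0$, since $B^\T\Theta_kB\succeq B^\T QB\succ0$.

\begin{lemma}\label{lem:ric}
The functions $\Theta_k,\kappa_k,\phi_k$ converge in $C^1[0,1]$ to smooth functions $\Theta,\kappa,\phi$. Uniformly in $\omega$, we have $\|\phi_j\phi_{j+1}\cdots\phi_k\|\le C\rho^{k-j}$ and $\|\phi^t\|\le C\rho^t$.
\end{lemma}

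\begin{proof}
The matrices $\Theta_k$ are finite-horizon optimal costs. They increase with $k$ and are bounded by the cost of a fixed stabilizing gain at $\omega=1$, so they converge. Moreover $\phi_k^\T\Theta_k\phi_k\preceq\Theta_{k+1}-Q\preceq\rho^2\Theta_{k+1}$, which gives the bounds on products.

The inequality $0\preceq\Theta-\Theta_{k+1}\preceq\phi_k^\T(\Theta-\Theta_k)\phi_k$ makes the convergence uniform, so $\Theta$ is continuous. It is smooth by the implicit function theorem, because $E\mapsto E-\phi^\T E\phi$ is invertible. Finally, $\Theta_{k+1}'=\kappa_k^\T R\kappa_k+\phi_k^\T\Theta_k'\phi_k$. This is a uniformly stable linear recursion with uniformly convergent coefficients, so $\Theta_k'$ converges uniformly.
\end{proof}

Diagonalizing $\Lap$ shows that centralized value iteration, started from $(I+\Lap)Q$, has cost matrices $\Lambda_k^*=\Omega^{-1}\Theta_k(\Omega)$ and closed loops $F_k^*=\phi_k(\Omega)$. In the limit,
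\[
\Lambda^*=\Omega^{-1}\Theta(\Omega),\qquad K^*=\kappa(\Omega),\qquad F^*=\phi(\Omega).
\]
For any gain $K$ with $F=A+BK$, completing the square gives
\begin{equation}\label{eq:square}
\Omega^{-1}Q+K^\T RK+F^\T\Lambda^*F-\Lambda^*=(K-K^*)^\T(R+B^\T\Lambda^*B)(K-K^*).
\end{equation}

%=================================
\section{Selfish $Q$-Learning}\label{sec:dql}

\subsection{Individual $Q$-functions}

Agent $i$ stores its row $K^{(i)}$ and a target value function $V^{(i)}(x)=x^\T P^{(i)}x$. The network runs with $u_t=Kx_t+v_t$. The probing signal $v_t$ has a separate component for each agent and is known to all of them, for instance through a common seed. Agent $i$ measures the state and its own cost, and fits a quadratic form $\mathcal Q^{(i)}$ to
\begin{equation}\label{eq:fit}
\mathcal Q^{(i)}(x_t,v_t)=r^{(i)}(x_t,u_t)+V^{(i)}(x_{t+1}).
\end{equation}
It does not know $(A,B)$, and no gains, costs or value functions are exchanged.

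The right side of \eqref{eq:fit} is exactly a quadratic form in $z_t=[x_t;v_t]$. Least squares therefore recovers it from any window of data in which the matrices $z_tz_t^\T$ span the symmetric matrices. We call such a window \emph{exciting}.

With independent standard Gaussian probing, a window of length $(n+1)s(s+1)/2$, where $s=\dim z_t$, is exciting almost surely. Indeed, by controllability some probing sequence gives $z_t$ any prescribed value once every $n+1$ steps. The relevant Gram determinant is thus a nonzero polynomial in the probing signal.

\subsection{Main Results}

\begin{algorithm}[ht]
\caption{Selfish $Q$-learning with frozen targets}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $K=0$ and $V^{(i)}(x)=r^{(i)}(x,0)$ for all $i$
\For{round $k=0,1,2,\dots$}
 \For{$\ell=1,\dots,M+1$}
  \State Apply $u_t=Kx_t+v_t$ over an exciting window
  \State Each agent fits $\mathcal Q^{(i)}$ by \eqref{eq:fit}
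  \If{$\ell\le M$}
   \State Each agent sets $K^{(i)}x\gets K^{(i)}x+\arg\min_w\mathcal Q^{(i)}(x,e_iw)$
  \EndIf
 \EndFor
 \State Each agent sets $V^{(i)}(x)\gets\mathcal Q^{(i)}(x,0)$; record $K_k=K$
\EndFor
\end{algorithmic}
\end{algorithm}

In each round of Algorithm~\ref{alg}, the agents make $M$ simultaneous greedy updates and then refresh their targets. Freezing the target comes from fitted $Q$-iteration \cite{ernst}. The greedy updates take the place of the stage-game solver of Nash $Q$-learning \cite{huwellman}. No stabilizing initial gain is needed, and we do not claim that early gains are stabilizing.

To write the algorithm in matrix form, let
\[
L^{(i)}=\sum_{j\in\Nb_i}e_j(e_j-e_i)^\T,\qquad \mathcal M^{(i)}=e_ie_i^\T\Omega^{-1}+L^{(i)},
\]
so that $r^{(i)}(x,0)=x^\T\mathcal M^{(i)}Qx$ and $e_i^\T L^{(i)}=0$. Collect the agents' own rows in $\Lambda=\sum_ie_ie_i^\T P^{(i)}$. Put $H=R+B^\T\Lambda B$, with block diagonal part $H_D$. A greedy update is
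\begin{equation}\label{eq:greedy}
K\gets K-H_D^{-1}(RK+B^\T\Lambda F),\qquad F=A+BK,
\end{equation}
and a target update is
\begin{equation}\label{eq:target}
P^{(i)}_+=\mathcal M^{(i)}Q+K^\T e_ie_i^\T RK+F^\T P^{(i)}F .
\end{equation}
Since $P^{(i)}\succeq0$, we have $H_D\succeq R$, and these updates are always defined.

The \emph{ideal recursion} starts from $P^{(i)}=\mathcal M^{(i)}Q$ and applies \eqref{eq:target} with the gain that solves
\begin{equation}\label{eq:stage}
RK+B^\T\Lambda F=0 .
\end{equation}
This is backward induction for the finite-horizon game \cite{basar}. It is well defined as long as $H$ is invertible.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as} there are $d_0$ and $C$, depending only on the plant, such that the following hold on every graph with $d=d(\Gr)\ge d_0$.
\begin{enumerate}
\item[(a)] The ideal recursion is well defined at every step. Its gains converge to an equilibrium $K_\infty$, geometrically and with constants that depend only on the plant.
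\item[(b)] The equilibrium satisfies
\[
\|S^{-1}(K_\infty-K^*)S^{-1}\|\le C/d,\qquad \varrho(K_\infty)\le1+C/d^2 .
\]
\item[(c)] There are $M_0$, $C_1$ and $\rho_1<1$, depending only on the plant and $d_{\max}$, such that Algorithm~\ref{alg} with $M\ge M_0$ satisfies $\|K_k-K_\infty\|\le C_1\rho_1^k$.
\end{enumerate}
\end{theorem}

The degree condition enters through the next lemma. Let $\delta=d^{-1/2}$, and give agent $i$ its own norm on stacked vectors,
\[
|y|_i^2=|y|^2+d\,\Omega_{ii}\,|Sy|^2 .
\]
For a family of matrices $Y=(Y^{(i)})_{i\in\mathcal V}$, define $\|Y\|^2=\sup_{|x|=1}\sum_i|Y^{(i)}x|_i^2$.

\begin{lemma}\label{lem:graph}
On every graph, with $d=d(\Gr)$, the following hold.
\begin{enumerate}
\item[(i)] $(\Omega-\omega_iI)e_i=Sb_i$ for a vector $b_i$ with $|b_i|\le\delta$.
\item[(ii)] $\|[f(\Omega)]_{ij}\|\le2\delta^2\|f\|_{C^2}$ for every edge $\{i,j\}$ and every $f\in C^2[0,1]$.
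\item[(iii)] $\|(L^{(i)}S)_i\|\le\sqrt{10}$.
\item[(iv)] $|TSy|_i\le\|T\|\,|y|_i$ and $|e_i^\T STSy|\le\delta\|T\|\,|y|_i$ for every matrix $T$ and vector $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_i=\sum_{j\in\Nb_i}e_j$. From $\Omega^{-1}e_i=\omega_i^{-1}e_i-a_i$ we get $(\Omega-\omega_iI)e_i=\omega_i\Omega a_i$. The entries of $\Omega a_i$ lie in $[0,1]$. Hence $\Omega_{ii}\le2\omega_i$, and $\Omega_{ji}\le\omega_i$ for $j\ne i$. By symmetry and \eqref{eq:d}, $\Omega_{ij}\le\delta^2$ on every edge.

(i) Take $b_i=\omega_iSa_i$. Then $|b_i|^2=\omega_ia_i^\T(\Omega-\omega_iI)e_i=\omega_i\sum_{j\in\Nb_i}\Omega_{ji}\le\delta^2$.

(ii) Newton interpolation at $\omega_i$ and $\omega_j$ gives
\[
[f(\Omega)]_{ij}=f[\omega_i,\omega_j]\,\Omega_{ij}+(Sb_i)^\T f[\omega_i,\omega_j,\Omega]\,(Sb_j).
\]
Each term has norm at most $\delta^2\|f\|_{C^2}$.

(iii) Let $y$ be supported on $\Nb_i$. If $d_i\ge d$, then $d\,\Omega_{ii}\le2$. Otherwise all neighbors of $i$ have degree at least $d$, and $|Sy|^2\le|y|^2\sum_{j\in\Nb_i}\Omega_{jj}\le2d_i|y|^2/d$. In both cases $|y|_i^2\le5|y|^2$. It remains to note that $\sum_i|L^{(i)}Sx|^2=2x^\T S\Lap Sx\le2|x|^2$.

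(iv) With $g_i=(1+d\,\Omega_{ii})^{1/2}$, we have $g_i|Sy|\le|y|_i\le g_i|y|$ and $|Se_i|\le\delta g_i$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take $d_0$ as large as each step requires.

\medskip\noindent\emph{Step 1: Coordinates.}
The matrices $P^{(i)}$ grow with the degree. We describe them by a triple $\xi=(\Pi,Z,Y)$ through
\begin{equation}\label{eq:coord}
P^{(i)}=\mathcal M^{(i)}\Pi+e_ie_i^\T S^{-1}ZS+Y^{(i)}S,\qquad e_i^\T Y^{(i)}=0 .
\end{equation}
Here $\Pi$ is a symmetric $n\times n$ matrix, and $Z,Y^{(i)}$ are $Nn\times Nn$. We use the norm $\|\xi\|=\|\Pi\|+\|Z\|+\|Y\|$. The initial point is $(Q,0,0)$, and $\Lambda=\Omega^{-1}\Pi+S^{-1}ZS$.

For $\Pi\succ0$ define the cheap control quantities
\[
G=B^\T\Pi B,\qquad K_\circ=-G^{-1}B^\T\Pi A,\qquad F_\circ=A+BK_\circ .
\]
They satisfy
\begin{equation}\label{eq:cheap}
B^\T\Pi F_\circ=0 .
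\end{equation}
We have $SHS=G+(R+B^\T ZB)\Omega$. When this matrix is invertible, set
\[
X=-(SHS)^{-1}(RK_\circ+B^\T ZF_\circ),\qquad K=K_\circ+SXS,\qquad \hat F=F_\circ+B\Omega X .
\]
Then $F=F_\circ+BSXS$ and $SF=\hat FS$. By \eqref{eq:cheap},
\[
RK+B^\T\Lambda F=S^{-1}\big(RK_\circ+R\Omega X+GX+B^\T Z\hat F\big)S=0 .
\]
So $K=K(\xi)$ is the solution of \eqref{eq:stage}.

Split $P^{(i)}=e_ie_i^\T\Lambda+L^{(i)}\Pi+Y^{(i)}S$ and use \eqref{eq:stage} in \eqref{eq:target}. This gives
\begin{equation}\label{eq:split}
P_+^{(i)}=\mathcal M^{(i)}Q+e_ie_i^\T A^\T\Lambda F+F^\T(L^{(i)}\Pi+Y^{(i)}S)F .
\end{equation}
In the middle term,
\[
A^\T\Lambda F=\Omega^{-1}F_\circ^\T\Pi F_\circ+S^{-1}(A^\T\Pi BX+A^\T Z\hat F)S .
\]
In the last term, $L^{(i)}$ commutes with agent-level matrices, so both cross terms in $F^\T L^{(i)}\Pi F$ vanish by \eqref{eq:cheap}. This is the cancellation mentioned in the introduction. The last term of \eqref{eq:split} therefore equals
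\[
L^{(i)}F_\circ^\T\Pi F_\circ+\big(F_\circ^\T Y^{(i)}\hat F+SX^\T SW^{(i)}\big)S,
\qquad W^{(i)}=L^{(i)}SGX+B^\T Y^{(i)}\hat F .
\]
The $i$th block row of the matrix in parentheses is $U^{(i)}=e_i^\T SX^\T SW^{(i)}$. Let $U$ be the matrix with these block rows. The ideal recursion becomes
\begin{equation}\label{eq:psi}
\begin{aligned}
\Pi_+&=Q+F_\circ^\T\Pi F_\circ,\\
Z_+&=A^\T\Pi BX+A^\T Z\hat F+SU,\\
Y_+^{(i)}&=F_\circ^\T Y^{(i)}\hat F+SX^\T SW^{(i)}-e_iU^{(i)} .
\end{aligned}
\end{equation}
In particular,
\begin{equation}\label{eq:lambda}
\Lambda_+=\Omega^{-1}Q+A^\T\Lambda F+US .
\end{equation}
Without the strategic term $US$, this is centralized value iteration.

\medskip\noindent\emph{Step 2: Splitting the strategic term.}
Let $h(\omega)=\kappa(\omega)-\kappa(0)$ and $X^*=\Omega^{-1}h(\Omega)$. By Lemma~\ref{lem:ric}, $\|h(\omega)\|\le C\omega$ and $\|X^*\|\le C$. By Lemma~\ref{lem:graph}(i),
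\[
(h(\Omega)-h(\omega_i))e_i=Sc_i,\qquad c_i=h[\Omega,\omega_i]\,b_i,\qquad\|c_i\|\le C\delta .
\]
Since $e_i^\T W^{(i)}=0$, we have
\begin{equation}\label{eq:U}
U^{(i)}=U_1^{(i)}+U_2^{(i)},\qquad U_1^{(i)}=e_i^\T S(X-X^*)^\T SW^{(i)},\qquad U_2^{(i)}=c_i^\T SW^{(i)} .
\end{equation}

Let $\Psi$ be the map \eqref{eq:psi} with $U$ defined by \eqref{eq:U}. We use these formulas also for triples that violate the constraints $e_i^\T Y^{(i)}=0$. On triples that satisfy the constraints, $\Psi$ preserves them and agrees with the ideal recursion. Let $\Psi_0$ be obtained from $\Psi$ by deleting $SU$ from $Z_+$ and $e_iU_2^{(i)}$ from $Y_+^{(i)}$.

Right multiplication of a family by a common matrix $T$ increases its norm by at most the factor $\|T\|$. The same holds for left multiplication when $T$ commutes with $S$. By Lemma~\ref{lem:graph}(iii) and (iv), all other products in $\Psi$ and $\Psi_0$ are also multilinear operations with bounds that do not depend on the graph. Part (iv) further gives
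\begin{equation}\label{eq:small}
\|U_1\|\le\delta\|X-X^*\|\,\|W\|,\qquad \|U_2\|+\|(e_iU_2^{(i)})_i\|\le C\delta\|W\| .
\end{equation}
Consider a region in which $\xi$, $G^{-1}$ and $(SHS)^{-1}$ are bounded by constants of the plant. There, the first two derivatives of $\Psi$ and $\Psi_0$ are $O(1)$. The bounds \eqref{eq:small} are multilinear, so $\Psi-\Psi_0$ and its derivative are $O(\delta)$.

\medskip\noindent\emph{Step 3: Convergence.}
The orbit $\xi_k^0$ of $\Psi_0$ from $(Q,0,0)$ has
\[
\Pi_k=\Theta_k(0),\qquad Z_k^*=\Omega^{-1}\big(\Theta_k(\Omega)-\Theta_k(0)\big).
\]
By the $C^1$ convergence in Lemma~\ref{lem:ric}, these are bounded and converge to $\Theta(0)$ and a limit $Z^*$, uniformly over all graphs. Along this orbit, $G$ and $SHS=\Omega R+B^\T\Theta_k(\Omega)B$ are bounded below by $B^\T QB$. At the limit, $X=X^*$ and $F=\hat F=F^*$.

The $Y$-component follows an affine recursion. Its coefficients converge, uniformly over graphs, to those of
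\begin{equation}\label{eq:Y0}
Y^{(i)}_+=F^{*\T}Y^{(i)}F^*+h(\Omega)^\T L^{(i)}SGX^* .
\end{equation}
Since $F^*$ commutes with $S$ and $\|(F^*)^t\|\le C\rho^t$, this limiting recursion is uniformly exponentially stable. Thus $\xi_k^0$ is bounded and converges to a fixed point $\xi^0_\infty$, uniformly over graphs.

The derivative $\Psi_0'(\xi_\infty^0)$ is block triangular with bounded blocks. Its diagonal blocks are
\[
\Pi\mapsto\phi(0)^\T\Pi\phi(0),\qquad Z\mapsto F^{*\T}ZF^*,\qquad Y^{(i)}\mapsto F^{*\T}Y^{(i)}F^* .
\]
For the second block, note that $A^\T\Lambda F=A^\T\Lambda(I+BR^{-1}B^\T\Lambda)^{-1}A$. At a symmetric $\Lambda$ this has derivative $E\mapsto F^\T EF$, also in nonsymmetric directions $E$. Hence $\|\Psi_0'(\xi^0_\infty)^t\|\le C\rho^t$.

Lemma~\ref{lem:persist} now applies with $\epsilon=C\delta$. The ideal recursion is well defined, and its orbit $\xi_k$ satisfies
\begin{equation}\label{eq:close}
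\sup_{k\le\infty}\|\xi_k-\xi_k^0\|\le C\delta,\qquad \|\xi_k-\xi_\infty\|+\|\Psi'(\xi_\infty)^k\|\le C\rho^k .
\end{equation}
Its $\Pi$-component is exactly $\Theta_k(0)$. Its gains converge geometrically to $K_\infty=K(\xi_\infty)$.

We also need an unweighted estimate. Write $\Lambda_k$, $F_k$ and $U_k$ for the values along the ideal recursion. By \eqref{eq:stage} and its centralized counterpart, both $A^\T\Lambda_kF_k-F_k^{*\T}\Lambda_kF_k$ and $F_k^{*\T}\Lambda_k^*A-F_k^{*\T}\Lambda_k^*F_k$ equal $\kappa_k(\Omega)^\T RK(\xi_k)$. So \eqref{eq:lambda} gives the identity
\begin{equation}\label{eq:diff}
\Lambda_{k+1}-\Lambda^*_{k+1}=F_k^{*\T}(\Lambda_k-\Lambda_k^*)F_k+U_kS .
\end{equation}
Here $F_k=F_k^*+O(\delta)$, $U_k=O(\delta)$ and $\Lambda_0=\Lambda_0^*$. The product bound of Lemma~\ref{lem:ric} yields
\begin{equation}\label{eq:lamclose}
\sup_{k\le\infty}\|\Lambda_k-\Lambda_k^*\|\le C\delta .
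\end{equation}

\medskip\noindent\emph{Step 4: Improving $\delta$ to $\delta^2$.}
By \eqref{eq:small} and \eqref{eq:close}, $U(\xi_\infty)=U_2(\xi^0_\infty)+O(\delta^2)$. We claim that $\|SU_2(\xi_\infty^0)\|\le C\delta^2$.

Summing \eqref{eq:Y0} shows that, at $\xi^0_\infty$,
\[
W^{(i)}=\sum_{t\ge0}\tau_t(\Omega)^\T L^{(i)}SGX^*(F^*)^t,\qquad \tau_0=I,\qquad\tau_t=h\,\phi^{t-1}B\quad(t\ge1).
\]
For a function $f$, let $\Lap_f$ be the matrix whose $i$th block row is
\[
e_i^\T f(\Omega)^\T L^{(i)}=\sum_{j\in\Nb_i}[f(\Omega)]_{ji}^\T(e_j-e_i)^\T .
\]
Let $D=\operatorname{diag}(h(\omega_1),\dots,h(\omega_N))$. The definition of $c_i$ gives
\begin{equation}\label{eq:series}
SU_2(\xi^0_\infty)=\sum_{t\ge0}\big(S\Lap_{\tau_th}S-SD^\T\Lap_{\tau_t}S\big)GX^*(F^*)^t .
\end{equation}
Since $[f(\Omega)]_{ij}=[f(\Omega)]_{ji}$, the two ends of each edge can be paired:
\[
y^\T\Lap_fx=-\sum_{\{i,j\}\in\mathcal E}(y^{(i)}-y^{(j)})^\T[f(\Omega)]_{ij}^\T(x^{(i)}-x^{(j)}).
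\]
Lemma~\ref{lem:graph}(ii) and $S\Lap S\preceq I$ then give $\|S\Lap_fS\|\le2\delta^2\|f\|_{C^2}$. By the Cauchy--Schwarz inequality,
\[
|D^\T\Lap_fx|^2\le C\delta^4\|f\|_{C^2}^2\sum_i\omega_i^2d_i\sum_{j\in\Nb_i}|x^{(j)}-x^{(i)}|^2\le C\delta^4\|f\|^2_{C^2}\,x^\T\Lap x ,
\]
so $\|SD^\T\Lap_fS\|\le C\delta^2\|f\|_{C^2}$. By Lemma~\ref{lem:ric} and the product rule, $\tau_t$ and $\tau_th$ have $C^2$ norm at most $C(1+t)^2\rho^t$. Summing \eqref{eq:series} proves the claim.

Now take $k\to\infty$ in \eqref{eq:diff} and conjugate by $S$. At $\xi_\infty$ we obtain
\[
Z-Z^*=F^{*\T}(Z-Z^*)\hat F+SU=F^{*\T}(Z-Z^*)F^*+O(\delta^2),
\]
because $Z-Z^*$ and $\hat F-F^*$ are both $O(\delta)$. It follows that $Z-Z^*=O(\delta^2)$, and hence $X-X^*=O(\delta^2)$. Since $K_\infty-K^*=S(X-X^*)S$, this is the first bound in (b).

\medskip\noindent\emph{Step 5: Cost and equilibrium.}
Let $K=K_\infty$. We have $R+B^\T\Lambda^*B\preceq C\Omega^{-1}$. The right side of \eqref{eq:square} is therefore at most $Cd^{-2}\Omega$, and hence at most $Cd^{-2}\Omega^{-1}Q$. Thus
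\[
\Lambda^*-F^\T\Lambda^*F\succeq(1-Cd^{-2})(\Omega^{-1}Q+K^\T RK)\succ0 .
\]
So $F$ is Schur stable, and summing along a trajectory completes (b).

Suppose that agent $i$ alone deviates, to inputs $K^{(i)}x_t+w_t$ with $J^{(i)}<\infty$. Then $x_t^{(i)}\to0$. By Lemma~\ref{lem:graph}(i), both $(F^*-\phi(\omega_i))e_i$ and $e_i^\T(F^*-\phi(\omega_i))$ are $O(\delta)$. Hence the block diagonal matrix $O_iFO_i+e_ie_i^\T\phi(\omega_i)$ equals $F^*+O(\delta)$. It is Schur stable because $\|(F^*)^t\|\le C\rho^t$. The other agents thus form a stable system driven by $x_t^{(i)}$, and $x_t\to0$.

At the fixed point, \eqref{eq:target} and \eqref{eq:stage} give
\[
r^{(i)}(x_t,u_t)+V^{(i)}(x_{t+1})=V^{(i)}(x_t)+w_t^\T H_{ii}w_t .
\]
Summing gives $J^{(i)}=V^{(i)}(x_0)+\sum_tw_t^\T H_{ii}w_t$, which is smallest for $w=0$. This completes (a).

\medskip\noindent\emph{Step 6: Finitely many greedy updates.}
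Let $\mathcal J(\xi)=I-H_D^{-1}H$. After $M$ updates \eqref{eq:greedy}, a gain $K$ becomes
\[
K'=K(\xi)+\mathcal J(\xi)^M(K-K(\xi)).
\]
We first show that $\mathcal J(\xi_k)$ is a contraction in a suitable norm.

Stacking the finite-horizon problem gives, for suitable matrices $\mathcal O$ and $\mathcal T$,
\[
\omega^{-1}x^\T\Theta_k(\omega)x=\min_u\big(\omega^{-1}|\mathcal Ox+\mathcal Tu|^2+|u|^2\big)=x^\T\mathcal O^\T(\omega I+\mathcal T\mathcal T^\T)^{-1}\mathcal Ox .
\]
So $\Lambda_k^*$ is a sum of terms $(\Omega+\sigma I)^{-1}\otimes\Gamma$ with $\sigma\ge0$ and $\Gamma\succeq0$. The matrix $(\Omega+\sigma I)^{-1}$ equals $I+\Lap$ if $\sigma=0$, and $\sigma^{-1}[I-((1+\sigma)I+\sigma\Lap)^{-1}]$ otherwise. It has nonpositive off-diagonal entries and positive row sums, so it lies between zero and twice its diagonal. For $H^*=R+B^\T\Lambda_k^*B$, $k\le\infty$, we conclude that
\[
-(H_D^*-R)\preceq H_D^*-H^*\preceq H_D^*-R .
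\]

Let $\eta=\lambda_{\min}(R)/6$. At $\xi_k$ the matrix $H_D$ is symmetric, and $\|H-H^*\|\le\eta$ by \eqref{eq:lamclose}. Therefore
\[
|y^\T(H_D-H)x|^2\le(y^\T Ey)(x^\T Ex),\qquad E=H_D^*-R+2\eta I\preceq H_D-3\eta I .
\]
In the norm defined by $H_D$, it follows that $\mathcal J(\xi_k)$ has norm at most $1-3\eta/\|H_D\|\le1-c/(1+d_{\max})$.

In the rest of the proof, constants may also depend on $d_{\max}$. On balls of a fixed small radius about the points $\xi_k$, $k\le\infty$, the same contraction holds with $c/2$ in place of $c$. On these balls, $\mathcal J^M$ and its derivative tend to zero uniformly as $M\to\infty$.

One round of Algorithm~\ref{alg} maps $(\xi,K)$ to $(\Psi(\xi)+\mathcal R(\xi,K'),K')$. To define $\mathcal R$, let $\Delta^{(i)}$ be the right side of \eqref{eq:target} at $K'$ minus its value at $K(\xi)$. Then
\[
\mathcal R=\Big(0,\ S\sum_ie_ie_i^\T\Delta^{(i)}S^{-1},\ (O_i\Delta^{(i)}S^{-1})_i\Big).
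\]
This is a polynomial in $\xi$, $K'$ and $K(\xi)$ that vanishes when $K'=K(\xi)$.

Its coefficients are bounded independently of $N$. To see this, measure the families $P^{(i)}$ and $\Delta^{(i)}$ by the spectral norm of their vertical stack. The changes of coordinates are bounded, because $\|S^{-1}\|^2\le1+2d_{\max}$ and $|y|^2\le|y|_i^2\le(1+d_{\max})|y|^2$. The products $(T_1P^{(i)}T_2)_i$ and $(T_1e_ie_i^\T T_2)_i$ are multilinear maps of norm at most one.

Consequently, as $M\to\infty$, a round converges in $C^1$ to the map $(\xi,K)\mapsto(\Psi(\xi),K(\xi))$, on balls of fixed radius about the orbit of that map from $(\xi_0,0)$. By \eqref{eq:close}, the limiting map meets the hypotheses of Lemma~\ref{lem:persist}. The point $(\xi_\infty,K_\infty)$ is fixed for every $M$, so it is the fixed point that the lemma provides. This proves (c).
\end{proof}

\begin{remark}
The sum $\sum_iJ^{(i)}$ counts each edge twice, whereas $J$ counts it once. For this sum, $K_\infty$ is within a factor $9/8+C/d$ of optimal. The constant $9/8$ is the one found by Bindel, Kleinberg and Oren \cite{bindel} for static opinion games.

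To verify it, write $J=f+g$, where $g$ is the edge part. Let $z$ be the $J$-optimal trajectory and $y$ any finite-cost trajectory from the same state. Then $f(z)+g(z)=f(z,y)+g(z,y)$ for the associated bilinear forms. Adding $3f(z,y)\le2f(z)+\frac98f(y)$ and $3g(z,y)\le g(z)+\frac94g(y)$ gives $(f+2g)(z)\le\frac98(f+2g)(y)$. By (b), the equilibrium trajectory is within relative distance $C/d$ of $z$ in the norm $J^{1/2}$.
\end{remark}

\subsection{Computational Cost}

The limit $K_\infty$, like $K^*$, is in general dense, but every iterate of Algorithm~\ref{alg} is local. Suppose that, for all $i$, both $V^{(i)}$ and $K^{(i)}$ involve only agents within $s$ hops of $i$. A greedy update adds at most $s$ to the radius of the gains, and the new targets have radius at most $(M+2)s$. All fits in round $k$ can therefore be restricted to $(M+2)^{k+1}$ hops.

By Theorem~\ref{thm:main}(c), the number of rounds needed for accuracy $\varepsilon$ is logarithmic in $1/\varepsilon$ and independent of $N$. For $M=M_0$, the sensing radius, data and arithmetic of each agent are thus bounded in terms of the plant, $d_{\max}$ and $\varepsilon$. The total work is linear in $N$, as in \cite{source}. The constant given by this argument is very large.

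%=================================
\section{Examples}\label{sec:ex}

\subsection{Integrators: The Degree Condition and the Rate}

\begin{theorem}\label{thm:lower}
Let $A=B=Q=R=1$. There is $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] On every graph, every equilibrium $K$ satisfies $\varrho(K)\ge1+c\,d(\Gr)^{-20}$.
\item[(b)] Let $\Gr$ consist of two cliques of size $d$ joined by a perfect matching, so that $d(\Gr)=d$. Then $\varrho(K_\infty)\ge1+c\,d^{-2}$ for all large $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $F^*=f(\Lap)$, where $f(\lambda)\in(0,1)$ solves $f+1/f=3+\lambda$. Equivalently, $f(\lambda)=\int(\lambda+s)^{-1}d\mu(s)$, where $\mu$ is the semicircle probability law on $[1,5]$. So $F^*$ is entrywise nonnegative, and its norm and row sums equal $f_0=f(0)=(3-\sqrt5)/2$. Deadbeat control shows that $J^*(x)\le x^\T(2I+\Lap)x$.

For a stabilizing gain, let $z$ be the closed-loop trajectory from $x_0$. Let $z'$ start at zero, receive the input $e_i$ at time $0$, and follow the feedback afterwards. Let $\langle\cdot,\cdot\rangle_i$ be the bilinear form of $J^{(i)}$. At an equilibrium, agent $i$ cannot gain by changing its first input, so
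\begin{equation}\label{eq:foc}
\langle z,z'\rangle_i=0 .
\end{equation}

(a) Let $d=d(\Gr)$, and let $i$ be an endpoint of an edge whose two degrees are at most $d$. Write $\varrho(K)=1+\eta^2$. We may assume that $0\le\eta\le1$.

In the inner product of $J$, an optimal trajectory is orthogonal to all finite-cost trajectories that start at zero. Hence the trajectories of $K$ and $K^*$ from any state $x$ differ by at most $\eta J^*(x)^{1/2}$ in the norm $J^{1/2}$. Let $z_*,z_*'$ be the two trajectories above for $K^*$. Since $J^{(i)}\le J$ and $J(z_*')\le d+3$, equation \eqref{eq:foc} implies
\begin{equation}\label{eq:eta}
|\langle z_*,z_*'\rangle_i|\le3\eta\sqrt{(d+3)J^*(x_0)} .
\end{equation}

For the rest of (a), write $F=F^*$. The dynamics are decoupled, so the $i$th component of $z_*'$ is itself a trajectory from zero and is $J$-orthogonal to $z_*$. Only the response of the neighbors remains:
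\[
\langle z_*,z'_*\rangle_i=-\ell(F^2x_0),\qquad
\ell(y)=\sum_{t\ge1}\sum_{j\in\Nb_i}[F^t]_{ji}(e_i-e_j)^\T F^{t-1}y .
\]
Note that $|\ell(y)|\le\sqrt2\sum_{t\ge1}f_0^{2t-1}|y|\le|y|$.

Let $\beta=\sum_{j\in\Nb_i}F_{ji}$, and consider $q=(sI+\Lap)^{-1}e_i\ge0$. We have $q_i\ge1/(s+d_i)$, and $(s+d_j)q_j=\sum_{l\in\Nb_j}q_l$ for $j\ne i$. Thus $q_j\ge1/((s+d_i)(s+d_j))$ for $j\in\Nb_i$. Also, a positive maximum of $q_j$ over $j\ne i$ can only occur in $\Nb_i$. Integrating in $s$ gives
\[
\beta\ge(d+5)^{-2},\qquad\max_{j\ne i}F_{ji}\le\beta,\qquad |O_iFe_i|^2\le f_0\beta .
\]
Moreover $|O_iF^te_i|\le|(F^t-(F_{ii})^tI)e_i|\le tf_0^{t-1}|O_iFe_i|$. Dropping nonnegative terms, we obtain
\[
\ell(e_i)\ge\beta-\sum_{t\ge2}|O_iF^te_i|\,|O_iF^{t-1}e_i|\ge\beta\Big(1-\frac{2f_0^2}{(1-f_0^2)^3}\Big)\ge\frac\beta2 .
\]

Let $y$ be the projection of $e_i$ on the eigenspaces of $\Lap$ with eigenvalue at most $b=8d(d+5)^2$. Then $|e_i-y|\le|\Lap e_i|/b\le\frac14(d+5)^{-2}$, so $\ell(y)\ge\frac14(d+5)^{-2}$. The state $x_0=F^{-2}y$ has $J^*(x_0)\le(3+b)^5=O(d^{15})$. Now \eqref{eq:eta} gives $\eta\ge c\,d^{-10}$.

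(b) The eigenvalues of $\Lap$ are $0,2,d,d+2$. The ideal recursion commutes with graph automorphisms, which have four orbits on ordered pairs of nodes. So $F=I+K_\infty$ is a function of $\Lap$. By Theorem~\ref{thm:main}(b), its eigenvalues are
\[
\varphi_\lambda=f(\lambda)+O\big(d^{-1}(1+\lambda)^{-1}\big).
\]
Let $x_0$ equal $1$ on the clique of $i$ and $-1$ on the other clique. Then $x_t=\varphi^tx_0$ with $\varphi=\varphi_2$. Let $i'$ be the partner of $i$ in the matching, and put $\Phi=(I-\varphi F)^{-1}$. Summing the series in \eqref{eq:foc} gives
\[
\varphi\Phi_{ii}-(1-\varphi)^2\Phi_{ii}+2\varphi(\Phi_{ii}-\Phi_{i'i})=0,
\qquad\text{that is,}\qquad \varphi+\frac1\varphi=5-\frac{2\Phi_{i'i}}{\Phi_{ii}} .
\]
As $d\to\infty$, we have $\Phi_{ii}\to1$. With $g_\lambda=1/(1-\varphi\varphi_\lambda)$,
\[
\Phi_{i'i}=\frac{g_0-g_2}{2d}+\frac{d-1}{2d}(g_d-g_{d+2}).
\]
The second term is $O(d^{-2})$, and $g_0-g_2$ has a positive limit. Since $f(2)+1/f(2)=5$, we get $|\varphi-f(2)|\ge c/d$. By \eqref{eq:square}, the excess cost from $x_0$ is at least $(\varphi-f(2))^2N$, while $J^*(x_0)\le4N$.
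\end{proof}

We have not tried to optimize the exponent in (a). Theorems~\ref{thm:main} and~\ref{thm:lower}(a) together give a characterization.

\begin{corollary}
For a sequence of graphs $\Gr_\nu$, the following are equivalent.
\begin{enumerate}
\item[(i)] $d(\Gr_\nu)\to\infty$.
\item[(ii)] For every plant that satisfies Assumption~\ref{as}, there are equilibria on $\Gr_\nu$, for all large $\nu$, whose ratios $\varrho$ tend to one.
\end{enumerate}
\end{corollary}

\begin{remark}
Feedback coupling is needed for Theorem~\ref{thm:main}(b). In the setting of Theorem~\ref{thm:lower}(b), apply \eqref{eq:square} to $x_0$ and to the all-ones state. This shows that every diagonal gain, including the single-agent LQR gain, has $\varrho\ge1+(f(0)-f(2))^2/16$, however large $d$ is.
\end{remark}

\subsection{Third-Order Agents: Instability of Policy Iteration}

In policy iteration \cite{bradtke,source}, each agent evaluates the current gain completely before improving it. With exact $Q$-functions, $P^{(i)}$ is then the fixed point of \eqref{eq:target} for the current stabilizing $K$, and the update is
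\begin{equation}\label{eq:pi}
K\gets K-\alpha H_D^{-1}(RK+B^\T\Lambda F).
\end{equation}
The step $\alpha=1$ is the usual greedy one, and smaller steps damp it. The equilibrium $K_\infty$ is a fixed point of \eqref{eq:pi}.

\begin{theorem}\label{thm:pi}
Let $(A,B)$ be the single-input controllable companion form with poles $0.9$ and $0.8\pm0.4\mathrm i$. Let $Q=I_3$, and fix a sufficiently large $R$. On the complete graph with $N$ sufficiently large, the Jacobian of \eqref{eq:pi} at $K_\infty$ has an eigenvalue outside the closed unit disk for every $\alpha>0$.
\end{theorem}

\begin{proof}
Let $\nu=1/N$ and $E=\nu\mathbf 1\mathbf 1^\T$. Gains of the form $K=(I-E)\otimes K_a+E\otimes K_b$ are mapped by \eqref{eq:pi} to gains of the same form, and $K_\infty$ is one of them. It suffices to find the eigenvalue within this subspace. By Theorem~\ref{thm:main}(b), the components of $K_\infty$ satisfy $K_a\to\kappa(0)$ and $K_b\to\kappa(1)$.

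For $p,q\in\{a,b\}$, let $F_p=A+BK_p$ and
\[
\Sigma_{pq}=\sum_{t\ge0}(F_p^t)^\T(Q+K_p^\T RK_q)F_q^t,\qquad \Sigma=\sum_{t\ge0}(F_a^t)^\T QF_a^t .
\]
From the initial state $e_iy$ we have $x_t^{(i)}=((1-\nu)F_a^t+\nu F_b^t)y$, and $x_t^{(i)}-x_t^{(j)}=F_a^ty$ for $j\ne i$. Pair this trajectory, in the form $J^{(i)}$, with a zero-mean trajectory and with a consensus trajectory. This gives $\Lambda=(I-E)\otimes\Lambda_a+E\otimes\Lambda_b$, where
\[
\Lambda_a=N\Sigma+(1-\nu)\Sigma_{aa}+\nu\Sigma_{ba},\qquad\Lambda_b=(1-\nu)\Sigma_{ab}+\nu\Sigma_{bb}.
\]
The matrix $H_D$ is a positive multiple of the identity, and the residuals $\gamma_p=RK_p+B^\T\Lambda_pF_p$ vanish at $K_\infty$. So it is enough to show that the Jacobian $\mathcal D_N$ of $(\gamma_a,\gamma_b)$ at $K_\infty$ has an eigenvalue with negative real part.

The pair $(\nu\gamma_a,\gamma_b)$ is smooth in $(K_a,K_b,\nu)$. At $\nu=0$ it equals $(B^\T\Sigma F_a,\ RK_b+B^\T\Sigma_{ab}F_b)$. Its Jacobian $\mathcal D$ in the gains at $(\kappa(0),\kappa(1),0)$ is therefore block lower triangular. At this point $B^\T\Sigma F_a=0$, so $\Sigma$ is stationary and the first diagonal block is $(B^\T\Sigma B)I$.

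For the second block, note that $\Sigma_{ab}=\Theta(1)$ at this point, since both solve the same Stein equation. Put $H_b=R+B^\T\Theta(1)B$. A variation $\dot K$ of $K_b$ gives
\[
\dot\Sigma_{ab}=(K_a-K_b)^\T H_b\dot K+F_a^\T\dot\Sigma_{ab}F_b,\qquad\dot\gamma_b=H_b\dot K+B^\T\dot\Sigma_{ab}F_b .
\]
If $F_by=\zeta y$, the matrix determinant lemma yields
\[
\dot\gamma_by=H_b\big[1+\zeta(K_a-K_b)(I-\zeta F_a)^{-1}B\big]\dot Ky
=H_b\,\frac{\det(I-\zeta F_b)}{\det(I-\zeta F_a)}\,\dot Ky .
\]

For $Q=I_3$, cheap control cancels the last row of the companion matrix. So $F_a$ is nilpotent and the denominator equals one. Since $A$ is stable, $F_b\to A$ as $R\to\infty$. For $\zeta=0.8+0.4\mathrm i$,
\[
\det(I-\zeta A)=(1-\zeta^2)(1-|\zeta|^2)(1-0.9\zeta)=-\frac{53+229\mathrm i}{3125}.
\]
Hence, for large $R$, the matrix $F_b$ has three distinct eigenvalues $\zeta$ in the open unit disk. The second block has the eigenvalues $H_b\det(I-\zeta F_b)\ne0$, and one of them has negative real part.

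Finally, $\operatorname{diag}(\nu I,I)\,\mathcal D_N\to\mathcal D$, so $\mathcal D_N^{-1}\to\mathcal D^{-1}\operatorname{diag}(0,I)$. The nonzero eigenvalues of this limit are the reciprocals of those of the second block. Thus $\mathcal D_N$ has an eigenvalue with negative real part for all large $N$.
\end{proof}

%=================================
\section{Conclusion}\label{sec:con}

For identical decoupled agents with a consensus cost, selfish behavior can become globally optimal for every plant satisfying Assumption~\ref{as} exactly when $d(\Gr)$ tends to infinity. Above a plant-dependent threshold, $Q$-learning with slowly updated targets finds an equilibrium from each agent's own costs. Its relative loss is at most of order $d(\Gr)^{-2}$, and this order is attained. Policy iteration can be unstable at the same equilibrium.

Several questions remain. We have not computed the threshold $d_0$, and we do not know whether Algorithm~\ref{alg} always converges below it. The analysis uses noise-free data and a sensing radius that grows with the accuracy. Sample bounds under process noise, and a version with a small fixed radius, would be the next steps toward practice. The cancellation in Step~1 uses that the agents are identical, so heterogeneous networks need a further idea.

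%=================================
\end{document}
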